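# The Number of Lexicographic Optima of Convex Multicriteria Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

There are $Q!$ ways to rank $Q$ objective functions, and each ranking determines a set of lexicographic optima. We show that for continuous convex objectives on a compact convex set in $\mathbb R^d$ at most $2Q^{2d-1}$ of these sets are different, and that each of them is forced by fixing at most $2d$ top priorities. The exponent is exact in every dimension: it is attained by median location problems under a suitable norm. In the plane the worst case is therefore $\Theta(Q^3)$.

For fixed $d$, all lexicographic optima can be listed, and the rankings leading to each of them can be counted, from the exact solutions of polynomially many single-criterion problems. If the variables have to be integer, the number of optima is still polynomial in $Q$ for fixed $d$, but the worst-case exponent lies between $d(d+1)/2$ and $d(d+1)$.

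**Keywords:** Location Theory, Lexicographic Optimization, Helly-Type Theorems, Serial Dictatorship

## 1 Introduction

The simplest way to settle a conflict between objectives is to rank them. The most important one is optimized, ties are broken by the second one, and so on. In location theory ties are common, so the whole ranking may matter.

Let $Ex_1,\dots,Ex_M\in\mathbb R^d$ be existing facilities, let $\gamma$ be a norm, and let $w^q_m\ge0$ be the weight that decision maker $q\in\mathcal Q=\{1,\dots,Q\}$ gives to $Ex_m$. The median and center objectives of $q$ are

$$f^q(X)=\sum_{m=1}^M w_m^q\,\gamma(X-Ex_m),\tag{1.1}$$

$$g^q(X)=\max_{1\le m\le M} w_m^q\,\gamma(X-Ex_m).\tag{1.2}$$

Once each decision maker has chosen an objective, every permutation $\pi$ of $\mathcal Q$ determines a set $\mathcal X_\pi$ of lexicographically optimal locations. For situations where the ranking is unknown, [Hamacher and Nickel, 1993] proposed computing

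$$\mathcal X_{lex}=\bigcup_\pi\mathcal X_\pi .$$

They pointed out that the $Q!$ permutations are the obstacle. They avoided it for planar median and center problems with $l_p$-distances, where the single-criterion optimal sets are points, segments or rectangles. General norms and multifacility problems are among the extensions they name.

Network versions are treated in [Hamacher et al., 1999]. In social choice the same procedure is called serial dictatorship. For an explicit finite list of alternatives, [Aziz et al., 2013] find all possible outcomes by a greedy test and prove that counting the rankings which lead to a given outcome is #P-complete. [Aziz and Mestre, 2014] count these rankings efficiently when there are few types of agents or of alternatives. For pareto optimality, reductions to small sets of objectives are due to [Ward, 1989] and [Ehrgott and Nickel, 2002].

Two cases of the lexicographic problem are easy. Strictly convex objectives give at most $Q$ different sets $\mathcal X_\pi$. Linear objectives give at most $Q^d$, since every step that changes the current set lowers its dimension. General convex objectives can shrink the current set for many steps without lowering its dimension, and exponentially many intermediate sets can occur. We know of no earlier polynomial bound on the number of final sets that is independent of the descriptions of the objectives.

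This paper determines the exact order of that number. Section 2 contains the definitions and a dimension inequality. In Section 3 we prove, for continuous convex objectives on a compact convex set, that $2d$ priorities force any given $\mathcal X_\pi$ and that at most $2Q^{2d-1}$ different sets occur. We also list these sets. Section 4 constructs median problems with at least $\lfloor Q/(2d-1)\rfloor^{2d-1}$ different optima. In Section 5 we count the rankings that select a given location, with polynomial effort for fixed $d$. Both algorithms assume that single-criterion subproblems can be solved exactly. Section 6 treats integer variables, and Section 7 summarizes the results and what remains open.

## 2 Definitions and Basic Results

Throughout, $F\subseteq\mathbb R^d$, $d\ge1$, is nonempty, compact and convex. The objectives $h^1,\dots,h^Q:F\to\mathbb R$ are continuous and **explicitly quasiconvex**. This means that each of them has the following two properties.

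- **(C1)** The level sets $\{X\in F:h(X)\le z\}$ are convex.
- **(C2)** If $h(Y)<h(X)$, then $h(X+t(Y-X))<h(X)$ for $0<t\le1$.

Convex functions have both properties. The model therefore covers any mixture of (1.1) and (1.2), also with different gauges. It covers convex multifacility problems as well, $d$ being the total number of coordinates. If the problem is unconstrained and the single-criterion optimal sets are nonempty and bounded, we take for $F$ a ball containing them. This changes no $\mathcal X_\pi$. Constants in the $O$- and $\Omega$-notation depend only on $d$.

For a nonempty compact set $K\subseteq F$ let

$$K^q:=\operatorname*{argmin}_{X\in K}h^q(X).$$

For a word $w=q_1\dots q_t$ over $\mathcal Q$ let $K^w:=(\cdots(K^{q_1})\cdots)^{q_t}$. This is the set of lexicographic minimizers of $(h^{q_1},\dots,h^{q_t})$ on $K$. A repeated letter has no effect, because its objective is already constant.

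The sets $K^\pi$, with $\pi$ a permutation of $\mathcal Q$, are the **lex sets** of $K$. Their number is denoted by $N(K)$. Thus $\mathcal X_\pi=F^\pi$. A lex set consists of all points of $K$ with a certain objective vector, so different lex sets are disjoint.

**Lemma 2.1.** *Let $K\subseteq F$ be nonempty and compact.*

1. *If a compact set $G\subseteq K$ meets $K^\pi$, then $G^\pi=G\cap K^\pi$.*
2. *If every lex set of $K$ meets one of the nonempty compact sets $G_1,\dots,G_p\subseteq K$, then $N(K)\le\sum_iN(G_i)$.*

**Proof.** In 1, the lexicographically smallest objective vector is the same on $G$ and on $K$. By 1, different lex sets of $K$ that meet $G_i$ give different lex sets of $G_i$. This proves 2. □

For subsets $D_i$ of $K$ we write $D_A:=K\cap\bigcap_{i\in A}D_i$.

**Lemma 2.2.** *Let $K$ be compact and convex. Let $D_i$, $i\in B$, be finitely many compact convex subsets with $D_B\ne\emptyset$. Let $h$ be continuous and explicitly quasiconvex, and put $z=\min_{D_B}h$. If $A\subseteq B$ is inclusion-minimal with $\min_{D_A}h=z$, then $G=\operatorname{argmin}_{D_A}h$ satisfies*

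$$|A|+\dim G\le\dim K .$$

The weaker bound $|A|\le\dim K$ is a familiar consequence of Helly's theorem (see [Amenta, 1994]). For convex programs with a constraint qualification, the lemma is Carathéodory's theorem applied to the multipliers. The following proof needs no such qualification.

**Proof.** The set $G$ is convex. Place the origin in its relative interior, and let $V$ be the linear span of $G$. By minimality, for each $i\in A$ there is a point $P_i\in D_{A\setminus\{i\}}$ with $h(P_i)<z$. It suffices to show that the $P_i$ are linearly independent modulo $V$.

Suppose they are not. Then there are disjoint sets $I,J\subseteq A$ with $I\neq\emptyset$, positive numbers $\alpha_i$, and $v\in V$ such that

$$Y:=\sum_{i\in I}\alpha_iP_i=v+\sum_{i\in J}\alpha_iP_i .$$

After scaling this relation we may assume $\alpha:=\sum_I\alpha_i\le1$, $\sum_J\alpha_i\le\frac12$ and $2v\in G$.

The first expression makes $Y$ a convex combination of $0$ and the $P_i$, $i\in I$. Hence $Y\in D_l$ for $l\in A\setminus I$. The second makes $Y$ a convex combination of $0$, $2v$ and the $P_i$, $i\in J$. Hence $Y\in D_l$ for $l\in I$. So $Y\in D_A$.

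By (C1), $h(Y/\alpha)\le\max_{I}h(P_i)<z=h(0)$. Now (C2) gives $h(Y)<z$, which contradicts $\min_{D_A}h=z$. □

As in [Hamacher and Nickel, 1993], the algorithms are built from **restricted problems**, here of the form

$$\min\{h^j(X):X\in F,\ h^q(X)\le z_q\text{ for }q\in S\},\qquad S\subseteq\mathcal Q.\tag{2.1}$$

Solving (2.1) means reporting infeasibility or returning the exact optimal value and an optimal point. Arithmetic operations and comparisons of real numbers have unit cost.

## 3 Lex Location Problems with Convex Objectives

In this section $K\subseteq F$ is nonempty, compact and convex. For $B\subseteq\mathcal Q$ put

$$K_B:=K\cap\bigcap_{i\in B}K^i .$$

If $K_B\ne\emptyset$, then $K^w=K_B$ for every ordering $w$ of $B$.

A **conflict** in $K$ is a pair $(A,j)$ with $\emptyset\ne A\subseteq\mathcal Q$, $j\in\mathcal Q$ and $K_A\ne\emptyset$, such that

$$\min_{K_{A'}}h^j<\min_{K_A}h^j\quad\text{for all }A'\subsetneq A .$$

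The choice $A'=\emptyset$ shows that $K_{A\cup\{j\}}=\emptyset$. We write $K(A,j):=(K_A)^j$. This set is compact and convex, and Lemma 2.2 gives

$$\dim K(A,j)\le\dim K-|A|.\tag{3.1}$$

**Lemma 3.1.** *If $K_{\mathcal Q}\ne\emptyset$, there is no conflict in $K$, and $K_{\mathcal Q}$ is the only lex set. Otherwise, for every $\pi$ there is a conflict $(A,j)$ with $K^\pi=K(A,j)^\pi$.*

**Proof.** The first statement follows from the remarks above.

Let $K_{\mathcal Q}=\emptyset$. Let $B$ be the longest initial segment of $\pi$ with $K_B\ne\emptyset$, and let $j$ be the next letter. Then $z:=\min_{K_B}h^j>\min_Kh^j$. Choose $A\subseteq B$ minimal with $\min_{K_A}h^j=z$. Then $(A,j)$ is a conflict and

$$K^\pi\subseteq(K_B)^j\subseteq K(A,j).$$

Now apply Lemma 2.1. □

### 3.1 Reduction to $2d$ Priorities

**Theorem 3.2.** *For every permutation $\pi$ there is a word $w$ of at most $2d$ distinct letters such that $F^\sigma=F^\pi$ for every permutation $\sigma$ beginning with $w$. The number $2d$ cannot be lowered, even for convex objectives.*

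The word $w$ need not be an initial segment of $\pi$.

**Proof.** We show by induction on $k=\dim K$ that some word $w$ of length at most $2k$ satisfies $(K^w)_{\mathcal Q}=K^\pi$.

If $K_{\mathcal Q}\neq\emptyset$, in particular if $k=0$, take the empty word. Otherwise take the conflict $(A,j)$ of Lemma 3.1. Let $w$ consist of the letters of $A$, then $j$, and then the word that induction provides for $K(A,j)$. By (3.1) its length is at most

$$|A|+1+2(k-|A|)\le2k .$$

Apply this to $K=F$ and delete repeated letters. If $\sigma$ begins with $w$, then $F^\sigma=(F^w)^\sigma=(F^w)_{\mathcal Q}=F^\pi$.

For sharpness take $F=[-1,1]^d$ and the $4d$ objectives $\pm x_r$ and $\max(\pm x_r,0)$. Ranking the latter first gives the lex set $\{0\}$. For a word with fewer than $2d$ letters, there is a coordinate $x_r$ on which at most one of its objectives depends. After this word, one of the values $x_r=\pm1$ is still available. Either it is already forced, or the next letter can force it. So the word does not force $\{0\}$. □

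The number $2d$ arises as it does in Steinitz's theorem on positive spanning sets: $a+1$ objects are spent to remove $a\ge1$ dimensions.

### 3.2 The Number of Lex Sets

Theorem 3.2 gives $N(F)\le Q^{2d}$. The correct exponent is smaller by one.

**Theorem 3.3.** *Any $Q$ continuous explicitly quasiconvex objectives on a nonempty compact convex set $F\subseteq\mathbb R^d$ satisfy*

$$N(F)\le2Q^{2d-1}.$$

**Proof.** A point has one lex set. We prove $N(K)\le2Q^{2k-1}$ by induction on $k=\dim K\ge1$. We may assume $K_{\mathcal Q}=\emptyset$.

Let $k=1$. By (3.1), every conflict has the form $(\{i\},j)$, where $K^i$ and $K^j$ are disjoint intervals. By (C2), the only minimizer of $h^j$ on $K^i$ is the endpoint facing $K^j$. So every lex set is an endpoint of some $K^i$, and $N(K)\le2Q$.

Let $k\ge2$. Every conflict with $|A|=a$ satisfies

$$N(K(A,j))\le2Q^{2k-1}\cdot Q^{-(a+1)}.\tag{3.2}$$

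For $a<k$ this follows from (3.1), induction and $2a\ge a+1$. For $a=k$ it reads $1\le2Q^{k-2}$.

Encode a conflict by the word that lists $A$ in increasing order and then $j$. Along this word, the intersection of the sets $K^i$ first becomes empty at the last letter. Hence no code word is an initial segment of another. The events that a uniformly random sequence over $\mathcal Q$ begins with the various code words are therefore disjoint. This yields Kraft's inequality

$$\sum_{(A,j)}Q^{-(|A|+1)}\le1.\tag{3.3}$$

By Lemmas 3.1 and 2.1, $N(K)\le\sum_{(A,j)}N(K(A,j))$. Together with (3.2) and (3.3) this proves the claim. □

By Lemma 2.1, a feasible set that is a union of $p$ compact convex subsets of $F$ has at most $2pQ^{2d-1}$ lex sets. This covers polyhedral forbidden regions.

Property (C2) cannot be dropped, even on the line.

**Example 3.4.** Define intervals $I_w$ for words $w$ over $\{1,2\}$, starting with $I_\emptyset=F=[0,1]$. If $wa$ has length $t$, let $I_{wa}$ be the part of $I_w$ of length $a4^{-t}$ at its left end for odd $t$, and at its right end for even $t$. Since $I_{w2b}\subseteq I_{w2}\setminus I_{w1}$, two words of equal length that differ before their last letter have disjoint intervals.

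For $t\le T$ and $a\in\{1,2\}$ take a continuous objective that is constant on each $I_{wa}$ with $|wa|=t$. Elsewhere let it be strictly increasing for odd $t$ and strictly decreasing for even $t$. It satisfies (C1), and its set of minimizers on $I_w$ is $I_{wa}$. These $2T$ objectives have at least $2^{T-1}$ lex sets.

### 3.3 Finding All Lex Locations

**Algorithm 3.1.** *Computing $\mathcal X_{lex}$.* Call $\mathrm{LEX}(F,d)$, where $\mathrm{LEX}(K,k)$ is the following procedure.

1. If $k=0$, **output** $K$ and return.
2. Compute $\min_{K_A}h^j$ for all $j\in\mathcal Q$ and $|A|\le k$, beginning with $A=\emptyset$. Read off the conflicts.
3. If there is no conflict, **output** $K_{\mathcal Q}$.
4. Otherwise call $\mathrm{LEX}(K(A,j),k-|A|)$ for every conflict $(A,j)$.

**Theorem 3.5.** *Algorithm 3.1 outputs exactly the lex sets of $F$, possibly with repetitions. It solves $O(Q^{2d})$ restricted problems.*

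**Proof.** By (3.1), $\dim K\le k$ holds in every call, and Step 2 finds all conflicts. Lemma 3.1 then shows that every lex set is output. Conversely, every $K$ that occurs has the form $F^w$. So every output is the lex set of any permutation beginning with the distinct letters of $w$.

All sets that occur are cut out of $F$ by level constraints. Step 2 therefore consists of $O(Q^{k+1})$ problems (2.1). There are at most $Q^{a+1}\le Q^{2a}$ conflicts with $|A|=a$, so induction on $k$ gives a total of $O(Q^{2k})$. □

Repetitions can be removed by comparing objective vectors.

## 4 Lex Median Problems with Many Solutions

We first attain the exponent $2d-1$ with piecewise linear functions, and then realize these as median objectives.

Write $a^+=\max(a,0)$. A **hinge function** is an affine function plus a finite sum of terms $a^+$ with $a$ affine. Hinge functions are convex. A sequence $\varphi=(\varphi_1,\dots,\varphi_t)$ of functions **selects** $X$ in a set if $X$ is its only lexicographic minimizer there.

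For convex functions on a convex set, selection is a local property. Indeed, let $Y\ne X$ satisfy $\varphi(Y)\le_{lex}\varphi(X)$. Then $\varphi(X+\varepsilon(Y-X))$ is componentwise at most $(1-\varepsilon)\varphi(X)+\varepsilon\varphi(Y)$. Hence it is lexicographically at most $\varphi(X)$ for every $0<\varepsilon\le1$.

### 4.1 Hinge Functions

**Lemma 4.1.** *Let $\ell_1,\dots,\ell_p$ be affine functions, and let $E_e\subseteq\{\ell_e=0\}$ be compact convex sets. Suppose that $\ell_e$ has no zero on $E_{e'}$ for $e'\ne e$, and is negative on $E_{e'}$ for $e'<e$. Then for any hinge functions $\varphi_1,\dots,\varphi_p$ there is a hinge function $\psi$ such that $\psi-\varphi_e$ is constant on $E_e$ for each $e$.*

**Proof.** Start with $\psi=0$. Suppose that $\psi$ has the required property on $E_1,\dots,E_{e-1}$ and is affine on each remaining set.

On the compact set $E_e$, an affine function equals a term $a^+$ up to a constant. Hence $\varphi_e-\psi=\text{const}+\sum_ia_i^+$ on $E_e$, with affine functions $a_i$. Add $\sum_i(a_i+T\ell_e)^+$ to $\psi$. On $E_e$ this sum equals $\sum_i a_i^+$. For large $T$ it vanishes on the earlier sets and is affine on each later set. This completes the induction step. □

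**Lemma 4.2.** *For all $d,s\ge1$ there are $(2d-1)s$ hinge functions on $\mathbb R^d$ and $s^{2d-1}$ distinct points, each selected in $\mathbb R^d$ by a sequence of these functions.*

**Proof.** For $d=1$ take $|x-i|$, $i=1,\dots,s$.

Let $d\ge2$. Scale the construction for $d-1$ so that its points lie in the interior of $Z=[-\frac14,\frac14]^{d-1}$. Use coordinates $(t,y,\eta)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. For $1\le i,j\le s$ put

$$\ell_{ij}=2jt-j^2-\frac{i}{2s}-\eta,\qquad E_{ij}=\{(t,y,\eta):\ell_{ij}=0,\ (t-j,y)\in Z\}.$$

On $E_{i'j'}$, with $\tau=t-j'\in[-\frac14,\frac14]$, we have

$$\ell_{ij}=-(j-j')^2+2(j-j')\tau+\frac{i'-i}{2s}.\tag{4.1}$$

For $j\ne j'$ the first two terms add up to at most $-\frac12$, so (4.1) is negative. For $j=j'$ it has the sign of $i'-i$. Lemma 4.1 therefore applies if the pairs $(i,j)$ are ordered by increasing $i$. For each old function $\varphi$ it yields a hinge function $\tilde\varphi$ which, on every $E_{ij}$, equals $\varphi(t-j,y)$ up to a constant.

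To the functions $\tilde\varphi$ we add the $2s$ functions

$$\alpha_i=\sum_{j=1}^s\ell_{ij}^+,\qquad\beta_j=\eta-2jt .$$

The minimizers of $\alpha_i$ form the polyhedron $C_i=\{\ell_{ij}\le0\text{ for all }j\}$. By (4.1) it contains $E_{i1},\dots,E_{is}$. Since $\beta_j+\ell_{ij}$ is constant, the minimizers of $\beta_j$ on $C_i$ form the facet $C_i\cap\{\ell_{ij}=0\}$, which contains $E_{ij}$.

Let $(\varphi_1,\dots,\varphi_r)$ select the old point $X$. Let $X_{ij}$ be the point of $E_{ij}$ with $(t-j,y)=X$. Then $(\tilde\varphi_1,\dots,\tilde\varphi_r)$ selects $X_{ij}$ in $E_{ij}$, which is a neighbourhood of $X_{ij}$ in the facet. By locality it selects $X_{ij}$ in the whole facet. So $(\alpha_i,\beta_j,\tilde\varphi_1,\dots,\tilde\varphi_r)$ selects $X_{ij}$ in $\mathbb R^d$.

The sets $E_{ij}$ are disjoint, so the number of points has been multiplied by $s^2$. □

### 4.2 Realization by Median Objectives

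**Theorem 4.3.** *For every $d\ge1$ there is a norm $\gamma$ on $\mathbb R^d$ with the following property. For every $Q\ge2d-1$, some instance with $Q$ median objectives (1.1) has at least*

$$\left\lfloor\frac{Q}{2d-1}\right\rfloor^{2d-1}$$

*lex sets. If the norm may depend on $Q$, it can be chosen polyhedral.*

**Proof.** For $d=1$ the functions $|x-i|$ are median objectives. Let $d\ge2$.

For each $s$ take the construction of Lemma 4.2 and a bounded open set $\Omega_s$ containing its points. We have $a^+=\frac12(a+|a|)$, and on $\Omega_s$ an affine function $a$ equals $|a+c|-c$ for large $c$. So on $\Omega_s$ each of our functions has, up to a constant, the form

$$\sum_mc_m\,|\langle u_m,X\rangle-b_m|\tag{4.2}$$

with $c_m>0$ and Euclidean unit vectors $u_m$. We may assume that the sum is not empty, since $|x_1-c|+|x_1+c|$ is constant on $\Omega_s$ for large $c$. Let $U_s$ be the finite set of vectors $u_m$ that occur. It spans $\mathbb R^d$, because otherwise no point could be selected.

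After a generic linear change of coordinates, no vector of $U_s$ is parallel or orthogonal to the first unit vector $e_1$. Change signs in (4.2) so that all first coordinates are positive. Then rescale the first coordinate and renormalize, so that $U_s$ lies within distance $1/s$ of $e_1$.

The vectors of $U=\bigcup_sU_s=\{u^{(1)},u^{(2)},\dots\}$ are pairwise non-parallel, and their only accumulation point is $e_1\notin U$. Define the norm

$$\gamma(X)=\sum_n2^{-n}\,|\langle u^{(n)},X\rangle| .$$

Consider a term $|\langle u,X\rangle-b|$ of (4.2), with $u=u^{(n)}$. The space $u^\perp$ is not a countable union of proper subspaces. So some $v\in u^\perp$ is orthogonal neither to $e_1$ nor to any $u'\in U\setminus\{u\}$. The numbers $|\langle u',v\rangle|$, $u'\ne u$, are then bounded away from zero. Choose $P$ with $\langle u,P\rangle=b$. For large $R$ and all $X\in\Omega_s$,

$$\gamma(X-P-Rv)+\gamma(X-P+Rv)=2^{1-n}\,|\langle u,X\rangle-b|+\text{const},$$

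because for every $u'\ne u$ the two absolute values add up to $2R|\langle u',v\rangle|$.

Each term of (4.2) can thus be replaced by two existing facilities $P\pm Rv$. They get a suitable positive weight in this objective and weight zero in the others. The resulting median objectives agree with the hinge functions on $\Omega_s$ up to constants. By locality they select the same $s^{2d-1}$ points, and each of these points is a lex set.

Finally take $s=\lfloor Q/(2d-1)\rfloor$ and repeat objectives until there are $Q$ of them. Using $U_s$ instead of $U$ gives a polyhedral norm. □

## 5 Counting the Priority Orders

The share of rankings under which a location is optimal measures how robust it is. This share is also its probability of being optimal under random serial dictatorship.

If $d$ is part of the input, computing the share is #P-hard already for linear objectives. To see this, place the alternatives of [Aziz et al., 2013, Theorem 2] at the vertices of a simplex and extend their ranks linearly. In fixed dimension the problem is tractable.

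**Theorem 5.1.** *Let $d$ be fixed and $X\in F$. The number of permutations $\pi$ with $X\in F^\pi$ can be computed with a number of restricted problems, objective evaluations and arithmetic operations that is polynomial in $Q$.*

No general position is assumed. Degeneracies are handled by a short inclusion–exclusion formula, obtained from the Euler characteristic in the manner of [Naiman and Wynn, 1992]. We write $[\,\cdot\,]$ for the indicator of a statement.

**Lemma 5.2.** *Let $d$ be fixed. Let $D_i$, $i\in R\subseteq\mathcal Q$, be convex subsets of a convex set $U\subseteq\mathbb R^d$, and put $D_T=U\cap\bigcap_{i\in T}D_i$. Suppose that for each $T\subseteq R$ with $|T|\le d+1$ we know a point of $D_T$ or know that $D_T=\emptyset$. Then we can compute in polynomial time sets $V_1,\dots,V_p\subseteq R$ and signs $\varepsilon_1,\dots,\varepsilon_p$ with*

$$[D_T\ne\emptyset]=\sum_{\mu=1}^p\varepsilon_\mu\,[T\subseteq V_\mu]\qquad\text{for all }T\subseteq R.$$

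**Proof.** Let $P$ be the convex hull of all known points, and let $P_i$ be the convex hull of the points known for sets $T\ni i$. Then $P_T:=P\cap\bigcap_{i\in T}P_i\subseteq D_T$. If $D_T\ne\emptyset$, any $d+1$ or fewer of the $P_i$, $i\in T$, share a known point. Helly's theorem then gives $P_T\ne\emptyset$.

The polytopes $P$ and $P_i$ are described by polynomially many halfspaces. The arrangement of their bounding hyperplanes can be constructed in polynomial time [Edelsbrunner et al., 1986]. Its relatively open cells $C$ subdivide every $P_T$, so Euler's formula gives

$$[P_T\ne\emptyset]=\sum_{C\subseteq P_T}(-1)^{\dim C}.$$

For each cell $C\subseteq P$ take the set $\{i:C\subseteq P_i\}$ with the sign $(-1)^{\dim C}$. □

**Proof of Theorem 5.1.** Let $B_\pi(j)$ be the set of letters preceding $j$ in $\pi$.

*Step 1: a test for $X\in F^\pi$.* Start with $G=F$. In round $r=1,2,\dots$ we have a compact convex set $G\ni X$ with $G^\pi=F^\pi$. Put $R_r=\{q:X\in G^q\}$. If $R_r=\mathcal Q$, then $X\in G_{\mathcal Q}=G^\pi$, and we accept.

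Otherwise let $j_r$ be the first letter of $\pi$ outside $R_r$. Call $T\subseteq R_r$ **blocking** if $X$ minimizes $h^{j_r}$ on $G_T$. The empty set is not blocking, and supersets of a blocking set within $R_r$ are blocking.

Put $B=B_\pi(j_r)$. Since $G^\pi\subseteq(G_B)^{j_r}$, we reject if $B$ is not blocking. If it is blocking, scan its elements in decreasing numerical order, and delete an element whenever the remaining set is still blocking. The result is a minimal blocking set $A_r$, so $(A_r,j_r)$ is a conflict in $G$. The set $G(A_r,j_r)$ contains $X$ and $G^\pi$. By Lemma 2.1 it can serve as $G$ in the next round.

By (3.1), $\sum_r|A_r|\le d$. So the test terminates, and it accepts exactly when $X\in F^\pi$.

*Step 2: protocols.* A **protocol** is a sequence $(A_1,j_1),\dots,(A_m,j_m)$, $m\ge0$, such that, for the sets $G$ and $R_r$ which it determines,

- $j_r\notin R_r$ and $A_r$ is a minimal blocking subset of $R_r$, for $r=1,\dots,m$;
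- $R_{m+1}=\mathcal Q$.

There are $O(Q^{2d})$ sequences with the first property, so a recursive search finds all protocols with polynomial effort. Each accepted permutation produces exactly one protocol. It remains to count the permutations that produce a given one.

If the scan ends with $A_r$, then the set tested when $a\in A_r$ is scanned is

$$T_{r,a}=\{b\in B_\pi(j_r):b<a\}\cup\{b\in A_r:b>a\},$$

and this set is not blocking. Conversely, suppose that $A_r\subseteq B_\pi(j_r)\subseteq R_r$ and that no $T_{r,a}$ is blocking. By induction along the scan, every element of $A_r$ is kept and every other element is deleted. Hence $\pi$ produces the protocol if and only if

$$\prod_{r=1}^m\Big([A_r\subseteq B_\pi(j_r)\subseteq R_r]\prod_{a\in A_r}[T_{r,a}\text{ is not blocking}]\Big)=1.\tag{5.1}$$

*Step 3: expansion.* In round $r$ apply Lemma 5.2 with

$$U=\{Y\in G:h^{j_r}(Y)<h^{j_r}(X)\},\qquad D_i=U\cap G^i\quad(i\in R_r).$$

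A set $T\subseteq R_r$ is not blocking exactly when $D_T\ne\emptyset$. Minimizing $h^{j_r}$ on $G_T$ supplies the points the lemma requires. Moreover,

$$[T_{r,a}\subseteq V]=[\{b\in A_r:b>a\}\subseteq V]\cdot[B_\pi(j_r)\subseteq V\cup\{a,\dots,Q\}],$$

and the first factor does not depend on $\pi$. There are at most $d$ pairs $(r,a)$. Multiplying out, the product in (5.1) becomes a signed sum of polynomially many indicators of systems

$$A_r\subseteq B_\pi(j_r)\subseteq W_r\qquad(r=1,\dots,m).\tag{5.2}$$

*Step 4: counting the solutions of (5.2).* The letters $j_r$ are distinct, since $h^{j_r}$ is constant after round $r$. Fix one of their $m!\le d!$ relative orders, and discard it if it violates (5.2). These letters create $m+1$ gaps. For any other letter $q$, (5.2) only prescribes a set $\Gamma_q$ of permitted gaps.

The number of assignments that put $n_g$ letters into gap $g$ for each $g$ is the coefficient of $y_0^{n_0}\cdots y_m^{n_m}$ in

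$$\prod_q\ \sum_{g\in\Gamma_q}y_g .$$

Each such assignment gives $n_0!\cdots n_m!$ permutations. The product has at most $d+1$ variables, so it can be expanded in polynomial time. □

## 6 Mixed-Integer Lex Problems

Now let the feasible set be $F\cap\Lambda\ne\emptyset$, where $\Lambda=\mathbb Z^n\times\mathbb R^{d-n}$. The objectives are still continuous and explicitly quasiconvex on $F$. Location on a grid is the case $n=d$. Put

$$e(k,\nu)=\sum_{i=0}^{\nu}\max(k-i,0).$$

This function is nondecreasing in both arguments, and $e(d,d)=d(d+1)/2$.

**Theorem 6.1.** *Let $d$ be fixed and $0\le n\le d$.*

a) $N(F\cap\Lambda)=O(Q^{2e(d,n)})$.

b) *There is a number $p(d)$ such that every lex set of $F\cap\Lambda$ is forced, in the sense of Theorem 3.2, by a word of length at most $p(d)$. Hence at most $Q^{p(d)}$ permutations suffice to find all lex sets.*

c) *There are convex piecewise linear objectives on a box $F$ with $N(F\cap\Lambda)=\Omega(Q^{e(d,n)})$.*

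We use two known theorems.

- **Flatness** (Khinchine; see [Kannan and Lovász, 1988]). There is an integer $\omega=\omega(d)$ with the following property. If $1\le\nu\le d$ and a nonempty compact convex set in $\mathbb R^\nu$ contains no integer point, then some nonzero integral linear form varies by at most $\omega$ on it.
- **Mixed-integer Helly theorem** ([Averkov and Weismantel, 2012]). If finitely many convex sets have no common point in $\Lambda$, then some subfamily of at most $(d-n+1)2^n\le2^d$ sets has none.

The recursion on lattice hyperplanes follows the idea of [Lenstra, 1983].

### 6.1 Upper Bounds

Call a nonempty compact convex set $K\subseteq F$ **reduced** if $K=\operatorname{conv}(K\cap\Lambda)$. Any compact convex set meeting $\Lambda$ can be replaced by a reduced subset with the same points of $\Lambda$. Let $\nu(K)$ be the dimension of the projection of $K$ to the first $n$ coordinates.

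Call $G\subseteq K$ **flat in $K$** if some affine function $u$ of the first $n$ coordinates is nonconstant on $K$, is integral on $K\cap\Lambda$, and varies by at most $2\omega$ on $G$. In this case $G\cap\Lambda$ is covered by at most $2\omega+1$ sections $K\cap\{u=c\}$. Both $\dim$ and $\nu$ are smaller for these sections than for $K$.

**Lemma 6.2.** *Let $K$ be reduced, and let $D\subseteq K$ be a compact convex set meeting $\Lambda$. If $z:=\min_{D\cap\Lambda}h^j>\min_Dh^j$, then $G=D\cap\{h^j\le z\}$ is flat in $K$.*

**Proof.** Choose $Y\in D$ with $h^j(Y)<z$. By (C1) and (C2), $h^j<z$ on $G'=\frac12(G+Y)\subseteq D$. So $G'$ misses $\Lambda$, and its projection contains no integer point.

The projection of $K$ is a convex hull of integer points. The integer points of its affine hull therefore form a translated lattice of rank $\nu(K)$. This rank is positive, since the projection of $G'$ is nonempty and has no integer point. Apply the flatness theorem to this lattice and the projection of $G'$. The resulting function $u$ varies by at most $\omega$ on $G'$, and hence by at most $2\omega$ on $G$. □

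**Proof of Theorem 6.1 a).** For compact convex $K\subseteq F$ meeting $\Lambda$, put $k=\dim K$ and $\nu=\nu(K)$. We prove $N(K\cap\Lambda)=O(Q^{2e(k,\nu)})$ by induction on $k$. We may assume that $K$ is reduced. Let

$$D_q=\{X\in K:h^q(X)\le\min_{K\cap\Lambda}h^q\}.$$

If $D_{\mathcal Q}$ meets $\Lambda$, there is only one lex set. This includes the case $k=0$.

Otherwise consider a permutation $\pi$. Let $B$ be its longest initial segment with $D_B\cap\Lambda\ne\emptyset$, let $j$ be the next letter, and put

$$z=\min_{D_B\cap\Lambda}h^j>\min_{K\cap\Lambda}h^j.\tag{6.1}$$

The lex set of $\pi$ lies in $G=D_B\cap\{h^j\le z\}$.

*Case 1: $z=\min_{D_B}h^j$.* By Lemma 2.2 and (6.1), $G$ lies in a set $(D_A)^j$ of dimension at most $k-a$, where $a=|A|\ge1$. For each $a$ there are at most $Q^{a+1}\le Q^{2a}$ such sets, and $e(k-a,\nu)\le e(k,\nu)-a$.

*Case 2: $z>\min_{D_B}h^j$.* By Lemma 6.2, $G$ is flat in $K$, say with the function $u$. Apply Lemma 2.2 to $u$ and to $-u$, using the sets $D_i$, $i\in B$, and $K\cap\{h^j\le z\}$. We obtain at most $2k$ of these sets on whose intersection $u$ has the same range as on $G$. So $G$ lies in a flat set of one of the forms

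$$D_A\ \ (|A|\le2k)\qquad\text{or}\qquad D_A\cap\{h^j\le z\}\ \ (|A|\le2k-1).$$

For fixed $(A,j)$, the finitely many flat sets of the second form that arise from permutations are nested. We keep only the largest. This leaves $O(Q^{2k})$ flat sets, and hence $O(Q^{2k})$ sections of $K$. For these, $e(k-1,\nu-1)=e(k,\nu)-k$.

In both cases induction bounds the total number of lex sets of the covering sets by $O(Q^{2e(k,\nu)})$. Lemma 2.1 finishes the proof. □

**Proof of Theorem 6.1 b).** Fix $\pi$. We build a word $w$, initially empty, such that $S=(F\cap\Lambda)^w$ always contains the lex set of $\pi$. The set $S$ has the form $C\cap\Lambda$ with $C$ compact and convex.

We also keep a list of reduced sets $K$ such that $S$ is the union of the sets $K\cap\Lambda$. The weight of the list is $\sum_K(2\omega+2)^{\dim K}$. Initially the list has one member.

If the objectives have a common minimizer on $S$, then $w$ forces the lex set of $\pi$, and we stop. Otherwise define $D_q,B,j,z$ as in part a), with $C$ in place of $K$. The sets $D_i$, $i\in B$, and $C\cap\{h^j<z\}$ have no common point in $\Lambda$, whereas the $D_i$ alone do. The mixed-integer Helly theorem gives $A\subseteq B$ with $|A|<2^d$ and $\min_{D_A\cap\Lambda}h^j=z$.

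Append $A$ and $j$ to $w$. The new set $S$ is $D_A\cap\{h^j\le z\}\cap\Lambda$, and it still contains the lex set of $\pi$. Replace each $K$ in the list by $K'=K\cap D_A\cap\{h^j\le z\}$.

By (6.1), some member $K$ has $\min_Kh^j<z$. For this member one of three things happens.

- $K'$ misses $\Lambda$.
- $K'$ meets $\Lambda$ and $z=\min_{K\cap D_A}h^j$. Then $\dim K'<\dim K$ by Lemma 2.2.
- $K'$ meets $\Lambda$ and $z>\min_{K\cap D_A}h^j$. Then $K'$ is flat in $K$ by Lemma 6.2. We replace it by at most $2\omega+1$ sets $K'\cap\{u=c\}$, each of dimension less than $\dim K$.

Discard the sets that miss $\Lambda$ and reduce the others. The weight has decreased. So there are at most $(2\omega+2)^d$ rounds, and $p(d)=2^d(2\omega+2)^d$ suffices. □

### 6.2 Lower Bound

**Proof of Theorem 6.1 c).** For each $s$ we construct $O(s)$ convex piecewise linear functions and $s^{e(d,n)}$ points, each selected in $\Lambda$ by a sequence of these functions. Any box containing the points can then serve as $F$.

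We use induction on $n$, allowing $d=0$ at the start. For $n=0$ the functions $|x_r-i|$, $1\le r\le d$, $1\le i\le s$, select $s^d$ points.

Let $n\ge1$, and write points as $(\eta,y)$ with $\eta\in\mathbb Z$ and $y\in\mathbb R^{d-1}$. After an integral translation, the points constructed for $(d-1,n-1)$ lie in

$$\Delta=\Big\{y\ge0:\sum_ry_r\le R-1\Big\}$$

for some integer $R\ge1$. We introduce the objective $\eta$ and, for $0\le i<s$, the objectives

$$\alpha_{0,i}=\Big(\sum_ry_r+Ri-(R-1)-R\eta\Big)^+,\qquad\alpha_{r,i}=(Ris^r-y_r)^+\quad(1\le r\le d-1).$$

For an integer $0\le t<s^d$ with base-$s$ expansion $t=\sum_{r=0}^{d-1}i_rs^r$, put $a(t)=(Ri_rs^r)_{r=1}^{d-1}$. The functions $\alpha_{0,i_0},\dots,\alpha_{d-1,i_{d-1}}$ vanish together exactly when

$$y\ge a(t)\quad\text{and}\quad\sum_r\big(y_r-a_r(t)\big)\le R-1+R(\eta-t).$$

The smallest integer $\eta$ for which this is possible is $t$. Minimizing these functions and then $\eta$ therefore leaves exactly the points of $\Lambda$ in $\{t\}\times(a(t)+\Delta)$.

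Replace each old function $\varphi$ by the convex piecewise linear function

$$\tilde\varphi(\eta,y)=\max_{t=0,\dots,s^d-1}\Big(\varphi(y-a(t))+T(2t\eta-t^2)\Big).$$

We have $2t\eta-t^2=\eta^2-(\eta-t)^2$. So for large $T$, $\tilde\varphi$ equals $\varphi(y-a(t))+Tt^2$ on $\{t\}\times(a(t)+\Delta)$, for every $t$. Since $a(t)$ is integral, each old point $y$ yields the $s^d$ selected points $(t,a(t)+y)$. Finally, $e(d,n)=d+e(d-1,n-1)$. □

## 7 Conclusions

For continuous convex objectives on a compact convex set in fixed dimension $d$, the worst-case number of lex sets is $\Theta(Q^{2d-1})$, and median problems attain this order. The upper bound depends neither on the number of existing facilities nor on the distance functions. Given exact solutions of the restricted problems, the lex sets and the number of rankings leading to each can be computed with effort polynomial in $Q$. The $Q!$ permutations singled out by Hamacher and Nickel are thus avoidable in every such model with a fixed number of variables.

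Integrality preserves a polynomial bound, but for $n=d$ the exponent becomes quadratic in $d$. Theorem 6.1 determines the mixed-integer exponent only up to a factor of two, and its exact value remains open. The leading constant in the continuous case is also open. Finally, the norm of Theorem 4.3 is specially constructed, and it would be interesting to know which norms admit the full order $Q^{2d-1}$.

## References

[Amenta, 1994] Amenta, N. (1994). Helly-type theorems and generalized linear programming. *Discrete & Computational Geometry*, 12:241–261.

[Averkov and Weismantel, 2012] Averkov, G. and Weismantel, R. (2012). Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12:19–28.

[Aziz et al., 2013] Aziz, H., Brandt, F., and Brill, M. (2013). The computational complexity of random serial dictatorship. *Economics Letters*, 121:341–345. arXiv:1304.3169.

[Aziz and Mestre, 2014] Aziz, H. and Mestre, J. (2014). Parametrized algorithms for random serial dictatorship. *Mathematical Social Sciences*, 72:1–6. arXiv:1403.0974.

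[Edelsbrunner et al., 1986] Edelsbrunner, H., O'Rourke, J., and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363.

[Ehrgott and Nickel, 2002] Ehrgott, M. and Nickel, S. (2002). On the number of criteria needed to decide Pareto optimality. *Mathematical Methods of Operations Research*, 55:329–345.

[Hamacher et al., 1999] Hamacher, H. W., Labbé, M., and Nickel, S. (1999). Multicriteria network location problems with sum objectives. *Networks*, 33:79–92.

[Hamacher and Nickel, 1993] Hamacher, H. W. and Nickel, S. (1993). Multicriterial planar location problems. Preprint 243, Fachbereich Mathematik, Universität Kaiserslautern. Journal version: *European Journal of Operational Research*, 94:66–86, 1996.

[Kannan and Lovász, 1988] Kannan, R. and Lovász, L. (1988). Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602.

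[Lenstra, 1983] Lenstra, H. W. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548.

[Naiman and Wynn, 1992] Naiman, D. Q. and Wynn, H. P. (1992). Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Annals of Statistics*, 20:43–76.

[Ward, 1989] Ward, J. (1989). Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, 14:249–257.
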